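# When Is a Power Calculation a PACC Guarantee? A Cubic Threshold for the Self-Controlled Case Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational studies are planned with power calculations, which assume that an effect of size $\delta$ becomes detectable once the efficient Fisher information reaches order $1/\delta^2$. We ask when such a calculation is a valid Probably Approximately Correct Causal (PACC) guarantee for the Self-Controlled Case Series (SCCS) with a time-varying covariate of $d$ levels. For a fixed error probability, we show that the information needed in the worst case has order exactly

$$\frac1{\delta^2}+\frac{d^3}{\log^2\big(e+d\min\{1,d\delta\}^2\big)}.$$

The power calculation therefore has the right order on all designs if and only if $\delta=O(d^{-3/2})$. An effect of constant size can require order $d^3/\log^2 d$ cases, even when every case carries constant information on average. A single algorithm, the exact conditional test, attains the bound with no assumption on covariate effects, cell counts or connectivity. The proof rests on a decomposition of circulations into cycles that rarely overlap.

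## 1 Introduction

Before a drug-safety study begins, its investigators must decide how many cases to collect. Suppose that each case carries Fisher information $I$ about the log relative incidence, and let $z_\epsilon$ be the upper $\epsilon$-quantile of the standard normal law. The usual calculation says that an effect $\delta$ can be distinguished from zero, with both error probabilities equal to $\epsilon$, from

$$n\approx\frac{4z_\epsilon^2}{I\delta^2}\tag{1}$$

cases. This formula comes from a limit in which the model stays fixed while $\delta$ tends to zero.

The paper *Probably Approximately Correct Causal Analysis*, cited below as [PACC], takes power analysis as a motivation but asks for a guarantee that is uniform over a family of causal models. It states such a guarantee for SCCS without time-varying covariates, and remarks that including them may cost efficiency. Classical theory has a ready account of this cost: in (1), let $I$ be the *efficient* information, which is what remains after the covariate effects are projected out.

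Is that the whole cost? With $d$ covariate effects, one might expect (1) to become reliable once the total information exceeds roughly $d$. We show that the threshold is cubic. Information about the exposure can travel around long cycles of patients, and the likelihood counts it at full value well before any test can use it.

**Contributions.**

- In Section 2, we formulate the question and define the *imbalance* $R\le d$ of a design, which measures how much exposure a cycle of patients can exchange.
- In Section 4, we give a finite-sample power guarantee for the exact conditional test on every design. We also show that it attains (1), including the constant, whenever the total information is much larger than $dR^2$.
- In Section 5, we prove matching lower bounds for all learners and all $d$, $R$ and $\delta$. They hold both for sampled designs and for fixed designs known to the learner.

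## 2 PACC Analysis with Time-Varying Covariates

### 2.1 SCCS Preliminaries

A time-varying covariate, such as age band, ward or co-medication, takes values in $d$ *groups*. A patient's *profile* $x=(\tau_{zr})$ lists the time spent in each *cell* $(z,r)$, where $z\in\{0,1\}$ is the exposure status and $r$ is the group.

**Definition 1** (SCCS Model). *Given their profiles, cases are independent. The event of a case with profile $x$ falls in a cell $(Z,T)$ with*

$$\mathbb P(Z=z,\,T=r\mid x)\ \propto\ \tau_{zr}\exp(\beta z+\alpha_r).\tag{2}$$

*In a fixed design, the profiles $x_1,\dots,x_n$ are given. In a sampled design, they are i.i.d. from a finitely supported law $Q$.*

This is the conditional likelihood of [PACC, Equation 1], in which the patient's baseline risk has cancelled. Fixed designs also cover recurrent events: list a patient's profile once for each event. The vector $\alpha\in\mathbb R^d$ is unknown and unrestricted. None of our bounds depends on the size of the support of $Q$.

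### 2.2 Information and Imbalance

**Definition 2** (Efficient Information). *For a fixed design,*

$$J=\min_{a\in\mathbb R^d}\sum_{i=1}^n\operatorname{Var}(Z_i-a_{T_i}).$$

*For a sampled design, $I=\min_a\mathbb E\operatorname{Var}(Z-a_T\mid X)$ and $J=nI$.*

Thus $J$ is the Schur complement for $\beta$ in the Fisher information matrix of (2). We always evaluate it under the model in which the exposure has an effect.

**Definition 3** (Imbalance). *A move takes a profile of the design and shifts an event from one cell, its source, to another, its target, both having positive time. A cycle is a cyclic sequence of one or more moves whose sources lie in distinct groups, with each target in the group of the next source. Its gain $g(c)$ is the number of exposed sources minus the number of exposed targets. The imbalance of the design is the largest gain of a cycle.*

The imbalance is at most the number of groups that contain exposed time, and hence at most $d$.

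**Example 1.** Patient 1 is unexposed in ward A and exposed in ward B. Patient 2 is unexposed in B and exposed in C. Patient 3 visits A and C and is never exposed. The moves C→B, B→A and A→C form a cycle of gain 2. Without patient 3, a trend across wards would imitate the drug perfectly, and $J$ would be zero.

### 2.3 Causal Family

Throughout, $1\le R\le d$ are integers, $0<\delta\le1$ and $0<\epsilon\le1/3$. Our $\delta$ is a log relative incidence, written $\log\delta$ in [PACC].

**Definition 4.** *The family $\mathcal F(d,R,\iota,\delta)$ consists of all pairs $\langle(Q,\alpha,\beta=\delta),(Q,\alpha,\beta=0)\rangle$ with $d$ groups, imbalance at most $R$, and $I\ge\iota$. Its sample complexity $N_\epsilon$ is the least $n$ for which some learner identifies $\beta$ with probability at least $1-\epsilon$ under each member of each pair.*

The learner is not told the pair, since that would reveal $\alpha$. The SCCS algorithm of [PACC] does not use the pair either. Our results are stated in terms of

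$$y=d\min\{1,R\delta\}^2,\qquad \Lambda=\log(e+y),\qquad \Psi=\frac1{\delta^2}+\frac{dR^2}{\Lambda^2}.$$

The symbols $c_0$ and $C$ denote positive absolute constants.

## 3 Related Work

### 3.1 Self-Controlled Designs

SCCS is due to Farrington (1995). Musonda et al. (2006) derived sample size formulae, including one with age effects, and assessed them by simulation. Farrington & Whitaker (2006) developed a semiparametric version, and Denz et al. (2026) adjust for time effects through pair matching. We are not aware of a published result that determines when the efficient information can be attained uniformly over designs.

### 3.2 Many Nuisance Parameters

Haberman (1977) and Portnoy (1988) give sufficient conditions for likelihood asymptotics in growing dimension. For paired and multiway comparisons with covariates, which have the form (2), Dong et al. (2024) analyze maximum likelihood under conditions on the comparison graph. In linear models, Jochmans & Weidner (2019) relate precision to network connectivity, and Halkiewicz (2026) measures the share of information captured by exact tests built from contrasts. Our conditions involve only $J$, $d$ and $R$, and come with matching lower bounds.

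The test we study is classical (Lehmann & Romano, 2005, Chapter 4). It is a restricted permutation test like that of Efron & Petrosian (1999), and cycles are the usual moves between tables with equal margins (Diaconis & Sturmfels, 1998). Kim et al. (2022) prove minimax optimality of unrestricted permutation tests for two-sample and independence problems. Our contribution is the power analysis under arbitrary restrictions.

### 3.3 Cycle Decompositions

The decomposition in Lemma 1 is that of Qian & Qian (1982). The overlap bound we prove for it is a directed analogue of the negative correlation of spanning trees (Burton & Pemantle, 1993). It uses comparison with a symmetrized network, as in Gaudillière & Landim (2014). Hiding a well-spread random set in an independent sample is an idea from the theory of thresholds (Frankston et al., 2021; Mossel et al., 2022). Hidden parities, used in Appendix B.3, are standard in property testing (Goldreich & Ron, 2002).

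## 4 Applying PACC Analysis to the Exact Conditional Test

### 4.1 The Test

Let $S=\sum_iZ_i$, and let the *margins* $M$ consist of the profiles and the number of events in each group. Given $M$, the data have probability proportional to $e^{\beta S}\prod_i\tau_{Z_iT_i}(x_i)$, which does not involve $\alpha$.

---

**Algorithm 1** Exact Conditional SCCS Test

1. **Input:** the cases and a level $\epsilon$.
2. **Test:** let $S'$ follow the conditional law of $S$ given $M$ at $\beta=0$, and let $U$ be uniform on $[0,1]$. Compute $p=\mathbb P(S'>S)+U\,\mathbb P(S'=S)$ at the observed $S$.
3. **Output:** report an effect if $p\le\epsilon$, and no effect otherwise.
4. **Guarantee:** if $\beta=0$, an effect is reported with probability exactly $\epsilon$.

---

To draw $S'$, match the cases to the $n$ observed group labels with weights $\tau_{0r}+\tau_{1r}$, and then draw the exposure statuses independently. Such weighted matchings can be sampled approximately in polynomial time (Jerrum et al., 2004). Estimating $p$ to within $\epsilon/4$ and rejecting below $\epsilon/2$ gives a polynomial-time learner, and changes only the constants in Theorem 1.

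### 4.2 Guarantees

**Theorem 1.** *Suppose that the design has $d$ groups and imbalance at most $R$, and that $\beta\ge\delta$. Algorithm 1 reports an effect with probability at least $1-\epsilon$ if either*

*(a) the design is sampled and $nI\ge C\log(1/\epsilon)\,\Psi$, or*

*(b) the design is fixed and $J\ge C\epsilon^{-8}\,\Psi$.*

The algorithm needs no knowledge of $R$, $I$ or $\delta$. Above the threshold, it also recovers the constant in the power calculation.

**Theorem 2.** *Fix $\epsilon$. Consider any sequence of fixed or sampled designs and parameters with $\beta\sqrt J\to h\in(0,\infty)$ and $J/(dR^2)\to\infty$. The power of Algorithm 1 is at least $\Phi(h-z_\epsilon)-o(1)$, where $\Phi$ is the standard normal distribution function.*

Taking $h=2z_\epsilon$ gives (1). In particular, $J/d^3\to\infty$ suffices on every design.

We outline the argument here and give the proofs in Appendix A. The efficient score defines a circulation on the groups, which we decompose into cycles that rarely overlap. Because they rarely overlap, a random cycle can be planted in the data, in either orientation, almost without changing the data's law. The two orientations have equal margins and different values of $S$. Hence $S$ must fluctuate given $M$, and this fluctuation gives the test its power. Quantitatively, the test can use information of order at least

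$$J\exp\big(-4R\sqrt{d/J}\big),$$

provided this quantity is large compared with $R^2$.

## 5 Limits for Other Algorithms

No other learner improves on Theorem 1 by more than a constant factor when $\epsilon$ is fixed.

**Theorem 3.** *If $\iota\le c_0\min\{1,R/\Lambda\}^2$, then $N_{1/3}\ge c_0\Psi/\iota$. This remains true when $\alpha$ varies by at most 1 over the groups visited by any one patient. If $R\delta\le1$, it remains true when all $|\alpha_r|\le1/2$.*

In a sampled design, the cases actually drawn may carry less information than the population promises. The next result shows that the same threshold applies when the design is fixed and known.

**Theorem 4.** *There are a fixed design with $d$ groups and imbalance at most $R$, and a finite set $\mathcal A\subset\mathbb R^d$, with the following properties. At $\beta=\delta$, every $\alpha\in\mathcal A$ has $J\ge c_0\Psi$. Every learner, even one that knows the design and $\mathcal A$, errs with probability greater than $1/3$ for some $\alpha\in\mathcal A$ and $\beta\in\{0,\delta\}$.*

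Both constructions enlarge Example 1. Along a chain of about $R$ groups, the exposure is perfectly confounded with a trend. About $d/\ell$ thinly observed routes of length $\ell$ join the ends of the chain and identify the trend, giving information of order $dR^2/\ell^2$. However, each route yields usable evidence with probability exponentially small in $\ell$. Taking $\ell$ of order $\Lambda$ hides the effect. The proofs are in Appendix B.

**Corollary 1.** *For fixed $\epsilon$ and $\iota$ as in Theorem 3, $N_\epsilon=\Theta(\Psi/\iota)$. This has the order predicted by (1) if and only if $dR^2\delta^2=O(1)$. With no restriction on the design, and with $\delta$ and a sufficiently small $\iota$ held constant, $N_\epsilon=\Theta(d^3/\log^2d)$.*

*Proof.* Combine Theorems 1 and 3. With $v=dR^2\delta^2$, we have $1+v/\log^2(e+v)\le\delta^2\Psi\le1+v$. Unrestricted designs correspond to $R=d$. ∎

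## 6 Conclusions and Future Work

Adjusting SCCS for a time-varying covariate has two costs. The first is the familiar reduction in Fisher information. The second is that, in the worst case, the remaining information cannot be used until it reaches order $dR^2/\Lambda^2$. The exact conditional test is optimal for both costs up to constant factors.

Several questions remain. We have not determined the optimal joint dependence on $\epsilon$ and $d$. Our lower bounds use either an unknown design or large covariate effects, so the threshold may be lower when the design is known and $\alpha$ is bounded. Finally, the bounds are worst-case given $d$ and $R$, and it would be useful to characterize the usable information of each individual design.

## A Proofs for Section 4

### A.1 Cycles That Rarely Overlap

A *circulation* on a finite directed multigraph, with loops allowed, gives each edge a weight $f_e>0$ so that inflow equals outflow at every vertex.

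**Lemma 1.** *Let $f$ be a circulation on at most $d$ vertices. There are weights $w_c\ge0$ on simple directed cycles, and numbers $q_e\ge0$ with $\sum_eq_e\le2d$, such that for every edge $e$ and edge set $B\not\ni e$,*

$$\sum_{c\ni e}w_c=f_e,\qquad \sum_{c\supseteq B\cup\{e\}}w_c\le f_e\prod_{b\in B}q_b .$$

*Proof.* We treat components separately, so the graph may be assumed strongly connected. For an edge $e$ from $i$ to $j$, put $v_e=\mathbf 1_i-\mathbf 1_j$, and let $L=\sum_ef_e\mathbf 1_{\mathrm{tail}(e)}v_e^\top$. By balance, $L$ has zero row and column sums, and $L+L^\top=\sum_ef_ev_ev_e^\top$.

The weight of a subgraph is the product of its edge weights. By the directed matrix-tree theorem, the total weight of spanning trees oriented toward $u$ is the determinant of $L$ with row and column $u$ deleted. Since both row and column sums vanish, this number $\mathcal T>0$ does not depend on $u$.

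Consider subgraphs that have one outgoing edge at each vertex and exactly one cycle. Let $\mathcal Tw_c$ be the total weight of those whose cycle is $c$. If $e$ leaves $u$, deleting $e$ is a bijection from the subgraphs whose cycle contains $e$ to the trees oriented toward $u$. This proves the first claim. It also bounds the second sum by $f_e\,\mathbb P(B\subseteq F)$, where $F$ is such a tree drawn in proportion to its weight.

Delete coordinate $u$ from all vectors and matrices, and let $V$ have columns $v_b$, $b\in B$. Alongside each $b\in B$, add two new edges of weight $t$, one in each direction. The total weight of trees oriented toward $u$ becomes

$$\det(L+tVV^\top)=\mathcal T\det(\mathrm{Id}+tV^\top L^{-1}V).$$

The coefficient of $t^{|B|}$ includes the trees that use the new forward copy of every $b$. All other contributions are nonnegative, so

$$\mathbb P(B\subseteq F)\le\det(V^\top L^{-1}V)\prod_{b\in B}f_b .$$

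The matrix $A=(L+L^\top)/2$ is positive definite, and $L=A^{1/2}(\mathrm{Id}+E)A^{1/2}$ with $E$ skew-symmetric. Hence $\|(\mathrm{Id}+E)^{-1}\|\le1$. We may assume that $B$ lies in a tree, so that $V$ has full column rank. A QR factorization of $A^{-1/2}V$, followed by Hadamard's inequality, gives

$$\det(V^\top L^{-1}V)\le\det(V^\top A^{-1}V)\le\prod_{b\in B}v_b^\top A^{-1}v_b .$$

Set $q_b=f_b\,v_b^\top A^{-1}v_b$. The quadratic form is an effective resistance in the undirected network with conductances $f_e/2$, so it does not depend on $u$. Finally, $\sum_bq_b=\operatorname{tr}(2AA^{-1})\le2d$. ∎

### A.2 Planting Cycles

We handle both kinds of design through a *thinned design*, in which patient $i$ has a fixed profile and is present independently with probability $\pi_i>0$. The margins $M$ now include the set of patients present. Fixed designs have all $\pi_i=1$.

A *record* $\omega=(i,z,r)$ says that patient $i$ is present with an event in cell $(z,r)$. Let $N_\omega$ be its indicator and $\lambda_\omega=\mathbb EN_\omega$. We keep only records with $\lambda_\omega>0$. The information is

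$$J=\min_{a,b}\sum_\omega\lambda_\omega(z-a_r-b_i)^2=\sum_\omega\lambda_\omega\rho_\omega^2,$$

where $\rho$ is the minimizing residual. By the normal equations, $\lambda\rho$ sums to zero over each patient and over each group.

Write $c_+$ and $c_-$ for the sets of source and target records of a cycle $c$. Given cycle weights and a nonempty set $B$ of records, let $w(B)$ be the total weight of cycles with $B\subseteq c_+$ or $B\subseteq c_-$.

**Lemma 2.** *There are weights $w_c\ge0$, supported on cycles whose moves belong to distinct patients and have $\rho>0$ at sources and $\rho<0$ at targets, and numbers $q_\omega\ge0$ with $\sum_\omega q_\omega\le4d$, such that for $\omega\notin B$,*

$$w(\{\omega\})=\lambda_\omega|\rho_\omega|,\qquad w(B\cup\{\omega\})\le\lambda_\omega|\rho_\omega|\prod_{\omega'\in B}q_{\omega'}.\tag{3}$$

*Moreover, $g(c)=\sum_{\omega\in c_+\cup c_-}|\rho_\omega|$ on these cycles, and $\sum_cw_cg(c)=J$.*

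*Proof.* Let $f_i$ be the sum of $\lambda\rho$ over the records of patient $i$ with $\rho>0$. For records $\omega,\omega'$ of that patient with $\rho_\omega>0>\rho_{\omega'}$, draw an edge from the group of $\omega$ to the group of $\omega'$, with weight $\lambda_\omega|\rho_\omega|\lambda_{\omega'}|\rho_{\omega'}|/f_i$. The edges that use a record $\omega$ have total weight $\lambda_\omega|\rho_\omega|$. By the normal equations, the weights form a circulation.

Apply Lemma 1, and let $q_\omega$ be the sum of $q_e$ over edges that use $\omega$. Each edge uses two records, so $\sum_\omega q_\omega\le4d$. Summing the conclusions of Lemma 1 over the choices of edges gives (3).

If a cycle has two moves of the same patient, exchange their targets. This splits it into two cycles that partition its sources and its targets. Give both the original weight, and repeat as needed. Singleton weights are unchanged, and no $w(B)$ increases.

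Finally, the terms $a_r$ and $b_i$ cancel around a cycle, which gives the formula for $g(c)$. Summing it against $w$ gives $\sum_\omega\lambda_\omega\rho_\omega^2=J$. ∎

To *plant* a set $B$ of records of distinct patients is to overwrite those patients' data with $B$. The planted data have density $D(B)=\prod_{\omega\in B}N_\omega/\lambda_\omega$ with respect to the original law.

Given $K>0$, call a cycle *good* if

$$\kappa(c):=\sum_{\omega\in c_+\cup c_-}\log(1+q_\omega/\lambda_\omega)\le K.$$

A prime on a sum restricts it to good cycles. Put

$$\Gamma=\sum\nolimits'w_cg(c),\qquad H=\sum\nolimits'w_c\big(D(c_+)-D(c_-)\big),\qquad S_\rho=\sum_\omega\rho_\omega N_\omega .$$

**Lemma 3.** *The following bounds hold.*

*(i) $J-2R\sqrt{dJ}/K\le\Gamma\le J$.*

*(ii) For any $\phi_c\in[0,1]$ and either sign, $\operatorname{Var}\big(\sum'\phi_cw_cD(c_\pm)\big)\le e^K\Gamma$.*

*(iii) $\|H-S_\rho\|_2\le\sqrt{J-\Gamma}+\sqrt{2(e^K-1)\Gamma}$.*

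*Proof.* Since $\log(1+t)\le\sqrt t$, the Cauchy–Schwarz inequality gives

$$\sum_cw_c\kappa(c)\le\sum_\omega|\rho_\omega|\sqrt{\lambda_\omega q_\omega}\le2\sqrt{dJ}.$$

Markov's inequality and $0<g(c)\le R$ give (i).

Let $\xi_\omega=N_\omega/\lambda_\omega-1$, and write $\xi^B$ and $\lambda^B$ for products over $B$. Within one patient, the covariance matrix of $\xi$ is $\operatorname{diag}(1/\lambda)-\mathbf 1\mathbf 1^\top\preceq\operatorname{diag}(1/\lambda)$. Products over different sets of patients are orthogonal. Taking tensor products gives

$$\mathbb E\Big(\sum_Ba_B\xi^B\Big)^2\le\sum_B\frac{a_B^2}{\lambda^B},\tag{4}$$

where $B$ ranges over nonempty sets of records of distinct patients.

Expand $D(c_\pm)=\sum_{B\subseteq c_\pm}\xi^B$. Let $\bar w(B)\le w(B)$ count only good cycles. Summed over both signs, the linear terms satisfy

$$\sum_\omega\frac{\bar w(\{\omega\})^2}{\lambda_\omega}\le\sum_\omega\bar w(\{\omega\})|\rho_\omega|=\Gamma.$$

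For the higher terms, apply (3) with any one element of $B$ as $\omega$:

$$\sum_{|B|\ge2}\frac{\bar w(B)^2}{\lambda^B}\le\sum\nolimits'w_c\sum_\pm\sum_{\substack{B\subseteq c_\pm\\|B|\ge2}}\frac{w(B)}{\lambda^B}\le\sum\nolimits'w_c\,g(c)\big(e^{\kappa(c)}-1\big)\le(e^K-1)\Gamma .$$

The factors $\phi_c$ can only reduce the coefficients, so (4) gives (ii).

For (iii), note that $S_\rho=\sum_\omega\lambda_\omega\rho_\omega\xi_\omega$. By (4), its squared distance from the linear part of $H$ is at most

$$\sum_\omega\frac{\big(\lambda_\omega|\rho_\omega|-\bar w(\{\omega\})\big)^2}{\lambda_\omega}\le\sum_\omega\big(\lambda_\omega|\rho_\omega|-\bar w(\{\omega\})\big)|\rho_\omega|=J-\Gamma.$$

The constant terms of $H$ cancel, and its two higher-order parts have squared norms that sum to at most $(e^K-1)\Gamma$. ∎

### A.3 Proof of Theorem 1

**Proposition 1.** *Let $m=\lceil4/\epsilon\rceil$. On a thinned design with $\beta\ge\delta$, Algorithm 1 has power at least $1-\epsilon$ if*

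$$J\exp\big(-4R\sqrt{d/J}\big)\ge32\,m^8\max\{R,1/\delta\}^2.\tag{5}$$

*Proof.* Let $t(M)$ be the least integer with $\mathbb P_\beta(S\le t(M)\mid M)\ge1/m$, and put $u=2\delta^{-1}\log m$. The null conditional law is the true one tilted by $e^{-\beta S}$. Therefore, if $S\ge t(M)+u$,

$$p\le\frac{e^{-\beta S}}{e^{-\beta t(M)}/m}\le\frac1m\le\epsilon .$$

Also $\mathbb P(S<t(M))\le1/m$. It remains to show that the event $\mathcal W=\{t(M)\le S<t(M)+u\}$ has probability at most $3/m$.

Take $K=4R\sqrt{d/J}$, so that $\Gamma\ge J/2$, and put $s=m^{-2}(e^K\Gamma)^{-1/2}$. Independently of the data, draw $m$ independent batches of good cycles, each a Poisson process with intensity $sw$. For $j=0,\dots,m$, form the dataset $\Pi_j$ by successively planting $c_+$ for the cycles in the first $j$ batches and $c_-$ for the others.

*Each $\Pi_j$ has nearly the true law.* Let $W=\sum'w_c$. By Lemma 3(ii), planting one side of a cycle drawn from $w/W$ moves the true law by at most $\sqrt{e^K\Gamma}/(2W)$ in total variation. Markov kernels contract total variation, so these errors add. The expected number of cycles is $msW$, and the total error is at most $1/(2m)$.

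*The cycles are usually disjoint.* The number of drawn cycles that use patient $i$ is Poisson with mean at most $msf_i$. By Cauchy–Schwarz, $\sum_if_i^2\le J$. Some patient is therefore used twice with probability at most $(ms)^2J/2\le1/m^2$.

*Every batch usually has a large gain.* The total gain of a batch has mean $s\Gamma$ and variance at most $Rs\Gamma$. By (5), $s\Gamma\ge4m^2\max\{R,1/\delta\}\ge2u$. Chebyshev's inequality shows that the gain is below $u$ with probability at most $4R/(s\Gamma)\le1/m^2$.

Outside an event of probability $1/m^2+1/m$, the datasets $\Pi_0,\dots,\Pi_m$ thus have equal margins, and $S$ increases by at least $u$ from each to the next. At most one of them then lies in $\mathcal W$. Averaging over $j$ gives

$$\mathbb P(\mathcal W)\le\frac1{m+1}+\frac1{m^2}+\frac1m+\frac1{2m}\le\frac3m.\qquad∎$$

**Fixed designs.** Suppose that $J\ge A\Psi$ with $A\ge256$. Then $4R\sqrt{d/J}\le\Lambda/4$. If $y\ge1$, the left side of (5) is at least

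$$\frac{A\,dR^2}{(e+y)^{1/4}\log^2(e+y)}\ge\frac{c_0A\,dR^2}{y}=c_0A\max\{R,1/\delta\}^2.$$

If $y<1$, then $R<1/\delta$ and $\Lambda<2$, and the left side is at least $Ae^{-1/2}/\delta^2$. So (5) holds for some $A=O(\epsilon^{-8})$. This proves (b), and the same statement for all thinned designs.

**Sampled designs.** We use two observations.

First, take $k$ copies of each profile $x$, each present with probability $n_0Q(x)/k$. This thinned design has information $n_0I$ and the same imbalance as $Q$. As $k\to\infty$, its unlabeled data converge in total variation to a sample of Poisson($n_0$) size. Power bounds therefore transfer to Poisson samples.

Second, by the Neyman–Pearson lemma, Algorithm 1 is most powerful at every $\beta>0$ among tests whose null rejection probability given $M$ is at most $\epsilon$. This class includes every test that has level $\epsilon$ given the margins of each block of a partition chosen independently of the data, since the block margins determine $M$.

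Now let $b=\lceil4\log(2/\epsilon)\rceil$, and draw $b$ independent Poisson($n/2b$) block sizes. If they total more than $n$, report no effect. This has probability at most $e^{-n/6}\le\epsilon/2$, because $I\le1/4$ and $\Psi\ge1$. Otherwise, run Algorithm 1 at level $1/10$ on each block and take the majority.

For large $C$, each Poisson block has power at least $9/10$. Under the null, the blocks are independent given their margins. By Hoeffding's inequality, the majority errs with probability at most $e^{-0.32b}\le\epsilon/2$ under either hypothesis, and the null bound holds conditionally. The second observation now gives (a). ∎

### A.4 Proof of Theorem 2

By the two observations above, with $n_0=n-n^{2/3}$, it suffices to treat thinned designs. Let $\theta=R\sqrt{d/J}\to0$ and $K=\sqrt\theta$. Put $\zeta=S_\rho/\sqrt J$, and note that $S-S_\rho$ is a function of $M$. Lemma 3 gives $\Gamma/J\to1$ and $\|H/\sqrt J-\zeta\|_2\to0$.

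Let $F(M,\zeta)$ be any function with $|F|,|F'|,|F''|\le2$, where derivatives are taken in $\zeta$. Planting $c_+$ in place of $c_-$ preserves $M$ and increases $\zeta$ by $g(c)/\sqrt J$. Taylor's theorem gives

$$\mathbb E[HF]=\frac1{\sqrt J}\,\mathbb E\Big[F'\sum\nolimits'w_cg(c)D(c_-)\Big]+O\Big(\frac1J\sum\nolimits'w_cg(c)^2\Big).$$

The last term is $O(R)$. The sum inside the expectation has mean $\Gamma$. By Lemma 3(ii) with $\phi_c=g(c)/R$, its standard deviation is at most $R\sqrt{e^K\Gamma}$. Dividing by $\sqrt J$ and using $R/\sqrt J\le\theta$, we obtain $\mathbb E[\zeta F-F']\to0$, uniformly in $F$.

For every 1-Lipschitz $\varphi$, Stein's equation $F'(t)-tF(t)=\varphi(t)-\int\varphi\,d\Phi$ has a solution with these derivative bounds (Chen et al., 2011, Lemma 2.4). We may choose $\varphi$ separately for each value of $M$. Hence the expected Wasserstein distance between the law of $\zeta$ given $M$ and the standard normal law tends to zero.

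Fix $t>z_\epsilon-h$. Then

$$\mathbb P_0(\zeta\ge t\mid M)=\frac{\mathbb E_\beta[e^{-\beta\sqrt J\zeta}\mathbf 1\{\zeta\ge t\}\mid M]}{\mathbb E_\beta[e^{-\beta\sqrt J\zeta}\mid M]}.$$

The numerator has a bounded integrand, so it converges in probability to $e^{h^2/2}(1-\Phi(t+h))$. By truncation, the denominator is at least $e^{h^2/2}-o_{\mathbb P}(1)$. With probability tending to one, the ratio is below $\epsilon$, and the test then rejects whenever $\zeta\ge t$. Its power is therefore at least $1-\Phi(t)-o(1)$. Let $t$ decrease to $z_\epsilon-h$. ∎

## B Proofs for Section 5

### B.1 The Common Construction

In each case we give a mixture of models with $\beta=0$ and a mixture with $\beta=\delta$ whose data laws are at total variation distance less than $1/3$. Every learner then errs with probability greater than $1/3$ on some component. We check the information condition at $\beta=\delta$ for every design and $\alpha$ used in either mixture. It suffices to treat the two terms of $\Psi$ separately.

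Every profile will consist of at most two days. We use two facts about Bernoulli variables. Log-odds of absolute value at most $3/2$ give variance at least $1/7$. Log-odds that differ by $\Delta$ give Kullback–Leibler divergence at most $\Delta^2/8$. An *idle* profile has a single day and carries no information.

**The first term.** Take $\alpha=0$ and $n'=\lfloor\delta^{-2}\rfloor$ patients, each with one exposed and one unexposed day in the same group. The imbalance is 1 and $J\ge n'/7$. The divergence is at most $1/8$, so Pinsker's inequality bounds the distance by $1/4$. For a sampled design, let $n=\lfloor n'/(7\iota)\rfloor$, give this profile mass $n'/n$, and make the rest idle. Then $I\ge\iota$, and the divergence is unchanged.

**The second term.** For bounded $d$, the first term dominates up to a constant, so assume that $d$ is large. Set

$$k=\lceil\log_2(200(e+y))\rceil,\quad \ell=2k+1,\quad P=\Big\lfloor\frac d{8\ell}\Big\rfloor,\quad R_0=\min\{R,\lfloor d/8\rfloor\},\quad\Delta=R_0\delta .$$

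Then $\ell=\Theta(\Lambda)=O(\log d)$, and

$$J_0:=\frac{R_0^2P}{21\ell}\ge\frac{c_0dR^2}{\Lambda^2},\qquad 2^{-k}d\min\{1,\Delta\}^2\le\frac1{200}.\tag{6}$$

The design has two halves on disjoint groups, indexed by $0$ and $1$. Each half has a *backbone* of groups $0,\dots,R_0$. Its $j$th *link* is the profile with an unexposed day in group $j-1$ and an exposed day in group $j$. A *step* is a profile with one unexposed day in each of two groups. A *route* is a path of $\ell$ steps that joins the two ends of the backbone through its own interior groups.

Each half will contain at most $2P$ paths of $\ell$ steps, so at most $d$ groups are used. Only $R_0$ groups in each half contain exposed time, so the imbalance is at most $R$.

Suppose that some half satisfies three conditions:

- all its log-odds have absolute value at most $3/2$;
- each link has at least $R_0P/\ell$ expected patients;
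- it has $P$ routes with one patient per step, or $2P$ routes with $1/4$ expected patients per step.

Write $t=a_{R_0}-a_0$ in Definition 2. Cauchy–Schwarz along the backbone and along each route gives

$$J\ge\min_t\frac P{7\ell}\Big[(R_0-t)^2+\frac{t^2}2\Big]=J_0.\tag{7}$$

### B.2 Proof of Theorem 4

Give each half $P$ routes with one patient per step, and put $\lceil R_0P/\ell\rceil$ patients on each link.

When $\beta=h\delta$, with $h\in\{0,1\}$, half $h$ is *flat*: $\alpha=0$ throughout it. This guarantees (7). Under the other hypothesis, half $h$ is *tilted*: $\alpha_j=(2h-1)j\delta$ on its backbone. Its links have log-odds $h\delta$ under both hypotheses, so they reveal nothing.

Encode the data on a route by $\ell$ bits, each recording whether the event fell in the group nearer to $R_0$ along the route. In a flat half, the bits are uniform. In a tilted half, the interior effects allow any log-odds $\eta_1,\dots,\eta_\ell$ with sum $\pm\Delta$. By symmetry, take the sum to be $\Delta$.

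The point mass at any nonconstant bit string is a limit of such laws. Indeed, start from $\eta_j=\Delta/\ell$, divide $+t$ equally among the ones and $-t$ equally among the zeros, and let $t\to\infty$.

Now mix $\eta=(\Delta,0,\dots,0)$, with weight $(1+e^{-\Delta})/2$, and the uniform law on nonzero strings that start with 0, with the remaining weight. Relative to the uniform law on all strings, this mixture $\nu$ has density

- $1$ on strings that start with 1;
- $e^{-\Delta}$ on the zero string;
- $1+(1-e^{-\Delta})/(2^{\ell-1}-1)$ on all other strings.

Its $\chi^2$-divergence from uniform is thus at most $2^{1-\ell}\min\{1,\Delta\}^2$, which is at most $1/(200P)$ by (6).

Choose the routes independently. Each half contributes at most $\frac12\sqrt{e^{1/200}-1}$ to the total variation distance, so the distance is below $0.08$. It stays below $1/3$ when $t$ is finite and sufficiently large. Let $\mathcal A$ be the resulting finite set of vectors $\alpha$. ∎

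### B.3 Proof of Theorem 3

Here each half has $P$ *ladders*. A ladder has layers $0,\dots,\ell$, each containing two groups labeled 0 and 1. Layers $0$ and $\ell$ both consist of the two ends of the backbone, with group $0$ labeled 0. The other layers use new groups.

At *stage* $j$, a bit $b_j$ defines two steps, joining label $s$ in layer $j-1$ to label $s\oplus b_j$ in layer $j$. The steps form two *lanes*. If the bits have odd parity, the ladder is *crossed* and both lanes are routes. Otherwise it is *straight*, and each lane returns to its starting group. We draw the bits uniformly subject to their parity, independently across ladders.

Let $n=\lfloor J_0/\iota\rfloor$. Give each step mass $1/(4n)$ and each link mass $R_0P/(\ell n)$, and make the rest idle. The mass used is

$$\frac{P\ell+2R_0^2P/\ell}{n}=\frac{21J_0}{n}\Big(\frac{\ell^2}{R_0^2}+2\Big),$$

which is at most 1 by the condition on $\iota$. By (7), a half with crossed ladders and log-odds bounded by $3/2$ gives $I\ge\iota$.

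Condition on the link, ladder stage or idle profile from which each case is drawn. This assignment has the same law under both hypotheses. Given it, different ladders are independent. The case counts $n_j$ of any $i$ distinct stages satisfy

$$\mathbb E\prod_jn_j\le2^{-i},\tag{8}$$

since they are multinomial counts with mean $1/2$.

**Case $\Delta>1$.** Use the flat and tilted backbones of Appendix B.2. A flat half has crossed ladders and $\alpha=0$, so (7) applies. A tilted half has straight ladders, with $\alpha$ constant on each lane. All step outcomes are fair coins, and a ladder's data depend only on the bits of its sampled stages.

Any $\ell-1$ bits are uniform under either parity. The two conditional laws therefore agree unless some ladder has every stage sampled. By (6) and (8), this has probability at most $2P\,2^{-\ell}\le1/200$.

**Case $\Delta\le1$.** Make all ladders crossed. When $\beta=h\delta$, put $\alpha_j=(\frac12-h)j\delta$ on both backbones, so that every link has log-odds $\delta/2$ under both hypotheses. On each lane, let $\alpha$ equal its starting value through layer $k$ and its ending value afterward. At $\beta=\delta$, all log-odds are bounded by $3/2$ for either choice of $\alpha$, so (7) applies.

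Only the middle stage $k+1$ is biased. Its step from label $s$ has log-odds

$$\tfrac\Delta2(-1)^{s\oplus\mu\oplus h},\qquad\mu=b_1\oplus\dots\oplus b_k .$$

Suppose that a ladder has an unsampled stage on each side of the middle. Flipping the bits of those two stages preserves the parity and all sampled bits, but flips $\mu$. The ladder's data then have the same law under both hypotheses.

For any other ladder, convexity bounds the conditional divergence by $n_{k+1}\Delta^2/8$. By (8), the expectation of $n_{k+1}$ on the event that one whole side is sampled is at most $2^{-k}$. The total divergence is therefore at most $2P\,2^{-k}\Delta^2/8\le1/200$, and Pinsker's inequality bounds the distance by $1/20$.

In both cases, $n$ cases do not suffice, so $N_{1/3}>J_0/\iota$. The values of $\alpha$ within any profile differ by at most 1. If $R\delta\le1$, the second case applies and all $|\alpha_r|\le\Delta/2\le1/2$. ∎
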